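# Algebraic Constraints and a Sharp Threshold for Angular Reconstitution of Flexible Molecules in Cryo-EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common lines determine the rotations of three cryo-EM images of a rigid molecule. We study the corresponding problem for continuous heterogeneity. Each image shows a different conformation from an unknown $r$-dimensional linear space of volumes, so the common line property is lost. We find all constraints on such a set of images and prove that angular reconstitution has a sharp threshold at $n_*=\sqrt{3r^3/2}$ images. Generically, $n_*+33r$ images determine every rotation and every vector of conformational coordinates, up to the unavoidable global ambiguities. With at most $n_*-4r$ images, all rotations can be perturbed independently while the images are reproduced exactly. We also give a linear-algebraic recovery algorithm that uses polynomially many images, and a uniqueness theorem for clustering images of several flexible molecules.

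**Impact Statement.** Methods for analyzing molecular motion in cryo-EM usually take the particle orientations as known, although these are estimated as if the molecule were rigid. This paper shows that, in the standard linear model, finitely many clean images separate orientation from conformation. It also determines how many are needed, including the leading constant.

## 1. Introduction

Two projection images of the same volume agree along a line in Fourier space. Angular reconstitution uses these lines to find the rotations of three or more images [1, 2]. Dynerman [3] described the semialgebraic conditions satisfied by consistent common lines. Muller, Duncan, Verbeke and Kileel [4] arranged the lines into a matrix of rank three, which they used to recover rotations and to sort images of several rigid molecules. All of these results require several images of one conformation.

A flexible molecule may never be seen twice in the same conformation. A standard model places its conformations in an unknown linear space of volumes of dimension $r$. Methods for this model mostly assume known rotations [5–7], and joint estimation has been pursued algorithmically [8, 9]. We ask whether finitely many images determine the rotations and conformational coordinates at all, and how many it takes.

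We first identify the constraints that replace common lines. They are finitely many rank conditions on the spatial moments of the images, and there are no others (Theorem 3.3). Our main result is that these constraints begin to determine the unknowns at
$$n=\sqrt{3/2}\;r^{3/2}+O(r)$$
images (Theorem 3.4). Above this window the solution is globally unique. Below it, the images place no local restriction on the rotations. Section 4 gives an exact algorithm for $O(r^6)$ images, and Section 5 extends the clustering problem of [4] to flexible molecules.

Spatial moments were used to find the viewing angles of a rigid object by Goncharov [10] and by Basu and Bresler [11]. Our constraints are vector-valued versions of the Helgason–Ludwig conditions [12]. They differ from the statistical moments used in orbit recovery [13, 14], which are averages over the distribution of images. Non-rigid structure from motion [15] has a similar linear model, but starts from tracked points. We know of no earlier theorem giving a finite number of images that suffices in the present model.

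Three proof ideas come from elsewhere. Lemma B.1 adapts the stationarity argument of Blomenhofer and Casarotti [16], which they trace to Ådlandsvik and Nenashev. The use of tangent spaces to prove global uniqueness follows work on tensor decomposition [17]. The algorithm uses entrywise products in the manner of attacks on algebraic geometry codes [18].

### Advantages

- The basis volumes are unknown and are not restricted to a finite-dimensional family.
- The variation between conformations need not be small.
- No distribution of rotations or conformations is assumed.
- Uniqueness holds against all competing explanations, including degenerate ones.

## 2. Background

A *volume* is a smooth real function with compact support in the open unit ball of $\mathbb R^3$. An *image* is such a function on the open unit disc. For $R\in\operatorname{SO}(3)$, put
$$\Pi_R\varphi(x,y)=\int\varphi\big(R^\top(x,y,t)^\top\big)\,dt .$$
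Let $P$ be the $3\times2$ matrix whose columns are the first two rows of $R$. It determines $R$, and the Fourier slice theorem reads $\widehat{\Pi_R\varphi}(\eta)=\widehat\varphi(P\eta)$.

Throughout, $r\ge2$. We observe
$$I_i=\Pi_{R_i}(\mathbf z_i^\top\psi),\qquad i=1,\dots,n. \tag{2.1}$$
Here $\psi=(\psi_1,\dots,\psi_r)^\top$ is a vector of volumes, and $\mathbf z_i=(z_{i1},\dots,z_{ir})^\top\in\mathbb R^r$ holds the conformational coordinates of particle $i$. Both $\psi$ and the *configuration* $\theta=(R_i,\mathbf z_i)_{i=1}^n$ are unknown. As in [4], contrast transfer functions are omitted.

**Definition 2.1.** Configurations $\theta,\theta'$ are ***equivalent*** if there are $Q\in\operatorname O(3)$ and $G\in\operatorname{GL}_r(\mathbb R)$ with $P_i'=QP_i$ and $\mathbf z_i'=G\mathbf z_i$ for all $i$.

Equivalent configurations give the same images once $\psi$ is replaced by $G^{-\top}\psi\circ Q^\top$. The ambiguity consists of a global rotation, the handedness, and the choice of basis volumes.

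Let $S_k$ be the space of real forms of degree $k$ in $\xi\in\mathbb R^3$, of dimension $N_k=\binom{k+2}2$. Let $B_k$ be the space of real forms of degree $k$ in $\eta\in\mathbb R^2$. The *moments* of the volumes and images are
$$m_k(\xi)=\int\langle\xi,x\rangle^k\psi(x)\,dx\in S_k^r,\qquad f_{ik}(\eta)=\int\langle\eta,x\rangle^kI_i(x)\,dx\in B_k .$$
We write $f_k=(f_{ik})_i\in B_k^n$. Equation (2.1) gives
$$f_{ik}(\eta)=\mathbf z_i^\top m_k(P_i\eta). \tag{2.2}$$
Since monomials are linearly independent on the ball, every finite list of forms $m_k$ occurs for some $\psi$.

A statement holds *generically* if it holds whenever $\theta$ and the finitely many moments involved avoid a proper algebraic subset. The parameter spaces are irreducible, so a lower bound on the rank of a polynomial matrix holds generically once it holds at one point. We often use the following instance.

**Lemma 2.2.** *Let $\mathcal V$ be a real or complex space of polynomial functions on $\operatorname{SO}(3)\times\mathbb R^r$ with $\dim\mathcal V\le n$. For generic $\theta$, no nonzero member of $\mathcal V$ vanishes at all the points $(R_i,\mathbf z_i)$.*

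*Proof.* Choose the points one at a time, each lowering the dimension of the subspace that vanishes at the points chosen so far. The evaluation matrix then has rank $\dim\mathcal V$. ∎

## 3. Constraints on sets of heterogeneous images

### 3.1. The moment matrices

**Definition 3.1.** The $k$th ***moment matrix*** of $\theta$ is the linear map
$$M_k(\theta):S_k^r\to B_k^n,\qquad F\mapsto(\mathbf z_i^\top F\circ P_i)_{i=1}^n .$$
Its image is denoted by $U_k(\theta)$.

By (2.2), the data satisfy $f_k\in U_k(\theta)$. For a rigid molecule, these conditions force the Taylor series of $\widehat I_i$ and $\widehat I_j$ to agree along the common line. For $r\ge2$, only finitely many degrees give a condition.

**Proposition 3.2.** *For generic $\theta$, the map $M_k(\theta)$ is surjective if $n\le\lfloor r/2\rfloor(k+2)$ and injective if $n\ge\lceil r/2\rceil(k+2)$.*

*Proof.* First let $r=2$ and $n=k+2$. Take the $\mathbf z_i$ pairwise independent and the planes $P_i\mathbb R^2$ distinct, with no three sharing a line. Let $M_kF=0$. On the intersection of planes $i$ and $j$, both $\mathbf z_i^\top F$ and $\mathbf z_j^\top F$ vanish, so $F$ does. Each plane contains $k+1$ such lines, so $F$ vanishes on all $k+2$ planes. Hence $F=0$. The matrix is square, so it is invertible.

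For general $r$, use groups of $k+2$ images whose vectors $\mathbf z_i$ are supported on one pair of coordinates. Taking $\lfloor r/2\rfloor$ disjoint pairs gives surjectivity, which survives deleting images. Taking $\lceil r/2\rceil$ pairs that cover all coordinates gives injectivity, which survives adding images. ∎

These finitely many conditions are complete.

**Theorem 3.3.** *Suppose $M_{K+1}(\theta)$ is surjective. Images $I_1,\dots,I_n$ satisfy (2.1) for some $\psi$ if and only if $f_k\in U_k(\theta)$ for $0\le k\le K$.*

*Proof.* Necessity is (2.2). For sufficiency, subtract the images of a vector of volumes with suitable moments. We may then assume that $f_k=0$ for $k\le K$.

Fix an image $\chi$ of integral one. By the Poincaré lemma with compact supports, every image $J$ equals $(\int J)\chi+\partial_1J_1+\partial_2J_2$ for some images $J_1,J_2$. Iterating gives
$$I_i=p_i(\partial)\chi+\sum_{|\alpha|=K+1}\partial^\alpha J_{i\alpha},\qquad\deg p_i\le K .$$
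The transform $\widehat I_i$ vanishes to order $K+1$ at the origin and $\widehat\chi(0)=1$, so $p_i=0$.

Multiplying $J_{i\alpha}$ by a narrow bump in the viewing direction gives a volume $u_{i\alpha}$ with $\Pi_{R_i}u_{i\alpha}=J_{i\alpha}$. Choose $F_{i\alpha}\in S_{K+1}^r$ so that $M_{K+1}F_{i\alpha}$ is $\eta^\alpha$ in position $i$ and zero elsewhere. Since $\Pi_R(F(\partial)u)=(F\circ P)(\partial)\Pi_Ru$, the vector $\psi=\sum_{i,\alpha}F_{i\alpha}(\partial)u_{i\alpha}$ satisfies (2.1). ∎

For even $r$ and generic $\theta$, the number of independent constraints is therefore exactly
$$\sum_{k\ge0}(k+1)\max\Big\{0,\;n-\frac{r(k+2)}2\Big\}. \tag{3.1}$$

**Example 1.** For $r=2$, the sum (3.1) equals $\binom n3$. When $n=3$, the only constraint is that the masses of the images obey the linear relation among $\mathbf z_1,\mathbf z_2,\mathbf z_3$. It does not involve the rotations. Angular reconstitution from three images thus fails as soon as there are two basis volumes.

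### 3.2. The moment variety

When $n$ is much larger than $r$, the sum (3.1) is about $2n^3/(3r^2)$, while $\theta$ has about $nr$ parameters. These numbers balance at
$$n_*=\sqrt{3r^3/2}.$$
The count proves nothing by itself, because the constraints could be dependent as equations in $\theta$. Our main theorem shows that it gives the true threshold. For uniqueness we study the polynomial map
$$\Phi(\theta,m_2,\dots,m_K)=\big(M_k(\theta)m_k\big)_{k=2}^K .$$
We call the Zariski closure $X$ of its image the ***moment variety***.

**Theorem 3.4.** *Let $r\ge2$, and let the images be given by (2.1) with generic parameters.*

*(a) Suppose $n\ge n_*+33r$, and put $K=\lceil\sqrt{6r}\,\rceil+27$. If any pair $(\theta',\psi')$ gives the same image moments $f_2,\dots,f_K$, then $\theta'$ is equivalent to $\theta$. After applying this equivalence, $m_k'=m_k$ for $2\le k\le K$.*

*Recovery is also locally stable. If $\delta=\|\Phi(\theta',m')-\Phi(\theta,m)\|$ is small enough, then $(\theta',m')$ is equivalent to a pair within distance $C\delta$ of $(\theta,m)$, where $C$ depends on $(\theta,m)$.*

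*(b) Suppose $n\le n_*-4r$. For every $(R_1',\dots,R_n')$ in a neighborhood of $(R_1,\dots,R_n)$ in $\operatorname{SO}(3)^n$, there are vectors $\mathbf z_i'\in\mathbb R^r$ and a vector of volumes $\psi'$ with*
$$\Pi_{R_i'}(\mathbf z_i'^\top\psi')=I_i\qquad\text{for all }i .$$

*Proof.* See Appendix A. ∎

**Remark 3.5.** Part (a) imposes no condition on $m_0$ or $m_1$. It therefore covers conformations of nonzero mass centered at their centroids, for which $m_1=0$. In that case unknown in-plane shifts are removed by centering each image. Part (b) concerns the entire images. It does not impose further prior knowledge, such as positivity or an atomic model.

To prove the theorem, we specialize the moments so that each degree is responsible for its own group of conformational coordinates. The derivative of $\Phi$ then splits by degree. For a subspace $\Sigma\subseteq S_k$, let
$$M_k^\Sigma(\theta):(S_k/\Sigma)^r\longrightarrow\bigoplus_{i=1}^nB_k/(\Sigma\circ P_i)$$
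be the map induced by $M_k(\theta)$. The next result says that each degree can handle nearly as many coordinates as a dimension count allows.

**Proposition 3.6.** *Let $0\le t\le k+1$ be integers and let $\mu>0$. In each case below there is a subspace $\Sigma\subseteq S_k$ of dimension $k+1-t$ that restricts injectively to a generic plane and has the stated property for generic $\theta$.*

*(i) If $\mu\ge7$, $t\ge N_k/(\mu-1)$ and $n\ge r\mu+t$, then $M_k^\Sigma(\theta)$ is injective.*

*(ii) If $n\le r\mu-t$, and either $t=0$ or $t+1\le k(k+2)/(2\mu)$, then $M_k^\Sigma(\theta)$ is surjective.*

*Proof.* See Appendix B. ∎

## 4. Recovery algorithm

With more images, the unique solution can be computed by linear algebra. Put $\boldsymbol\varepsilon_i=P_i(1,\sqrt{-1})^\top\in\mathbb C^3$, and define $\mathbf g_k\in\mathbb C^n$ by
$$(\mathbf g_k)_i=\int(x+\sqrt{-1}\,y)^kI_i(x,y)\,dx\,dy=\mathbf z_i^\top m_k(\boldsymbol\varepsilon_i).$$
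Products of vectors in $\mathbb C^n$ are taken entrywise. For a subspace $W\subseteq\mathbb C^n$, write
$$W:(\mathbf p,\mathbf q)=\{\mathbf u\in\mathbb C^n:\mathbf{up}\in W,\ \mathbf{uq}\in W\}.$$

**Algorithm 1** (Rotations and conformational coordinates). Set $w=300r^3+3$.

1. Compute the span $W$ of all products $\mathbf g_j\mathbf g_k\mathbf g_l$ with $j,k,l\ge2$ and $j+k+l=w$.
2. Find a real matrix whose columns are a basis of $W:(\mathbf g_2\mathbf g_{w-2},\,\mathbf g_3\mathbf g_{w-3})$. Call its rows $\mathbf z_i'$.
3. Find a matrix whose columns are a basis of $W:(\mathbf g_2^2\mathbf g_{w-5},\,\mathbf g_3^2\mathbf g_{w-7})$. Call its rows $\mathbf v_i$, regarded as column vectors.
4. Solve $\mathbf v_i^*H\mathbf v_i=2$, for all $i$, for a Hermitian matrix $H$. Factor $H=C^*C$ and replace $\mathbf v_i$ by $C\mathbf v_i$.
5. Solve $\mathbf v_i^\top B\mathbf v_i=0$, for all $i$, for a nonzero symmetric matrix $B$, scaled to be unitary. Express the $\mathbf v_i$ in an orthonormal basis of the real space $\{x:Bx=\bar x\}$.
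6. For $k=2,3$, solve $\mathbf z_i'^\top h_k(\mathbf v_i)=(\mathbf g_k)_i$ for a vector $h_k$ of complex harmonic forms of degree $k$. Let $c_k$ be a nonzero coefficient of $h_k$. Divide each $\mathbf v_i$ by the phase of $c_2/c_3$.
7. Return $\mathbf z_i'$ and $P_i'=(\operatorname{Re}\mathbf v_i\ \ \operatorname{Im}\mathbf v_i)$.

**Theorem 4.1.** *Let $n\ge2(2w+1)\binom{r+2}3$, a bound of order $r^6$. For generic parameters, Algorithm 1 returns a configuration equivalent to $\theta$. Given $\mathbf g_2,\dots,\mathbf g_w$, it uses a number of exact arithmetic operations, comparisons and square roots that is polynomial in $n$.*

*Proof.* See Appendix A. ∎

The space found in step 3 is the column space of the pure common lines matrix of [4], with each $2\times1$ block read as a complex number. The algorithm recovers this space although the images do not agree along those lines.

## 5. Application: Clustering images of several flexible molecules

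Suppose the images come from $T$ molecules, each with its own $r$ basis volumes. Put $n_0=\lceil n_*+33r\rceil$, and take $K$ as in Theorem 3.4(a). Call a set of images *consistent* if its moments of degrees $2,\dots,K$ can be explained by a single model (2.1).

**Corollary 5.1.** *Generically, every consistent set of more than $T(n_0-1)$ images comes from one molecule. If each molecule contributes more than $T(n_0-1)$ images, the true clusters are exactly the maximal consistent sets exceeding that size.*

*Proof.* Such a set contains $n_0$ images of one molecule. By Theorem 3.4(a), any model explaining the set has the moments $m_2,\dots,m_K$ of that molecule, up to equivalence. Every other image in the set therefore has moments in
$$\{(\mathbf z^\top m_k\circ P)_{k=2}^K:\mathbf z\in\mathbb R^r,\ R\in\operatorname{SO}(3)\}.$$
This set has dimension at most $r+3$, which is less than $\sum_{k=2}^K(k+1)$. The moments of an image of another molecule form an independent generic point of $\bigoplus_{k=2}^KB_k$, so they lie outside it. The second claim follows because each true cluster is consistent. ∎

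## 6. Conclusion

Under linear continuous heterogeneity, common lines give way to finitely many rank conditions on image moments. These conditions are complete, and $(\sqrt{3/2}+o(1))\,r^{3/2}$ images are necessary and sufficient for them to determine the rotations generically.

Three questions remain. The first is the exact threshold inside the window of Theorem 3.4, whose constants we have not optimized. The second is whether an efficient algorithm exists near that threshold. The third is quantitative stability. High-order moments are sensitive to noise, and we make no claim about the performance of Algorithm 1 on experimental data.

## Appendix A. Additional proofs

We write $|\xi|^2$ for the polynomial $\xi_1^2+\xi_2^2+\xi_3^2$. Every point of the complex cone $|\xi|^2=0$ is a multiple of $\boldsymbol\varepsilon(R)=P(1,\sqrt{-1})^\top$ for some $R$. Also, $|P\eta|^2=|\eta|^2$ for every $R$.

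**Lemma A.1.** *Let $n\ge31r$ and let $\theta$ be generic.*

*(1) If $2\le k\le15$, $g\in B_{k-2}^n$ and $|\eta|^2g\in U_k(\theta)$, then $g\in U_{k-2}(\theta)$.*

*(2) Let $Y_1,\dots,Y_n$ be real $3\times2$ matrices. Suppose $\big(z_{ia}(Y_i\eta)_c\big)_i\in U_1(\theta)$ for $a=1,2$ and $c=1,2,3$. Then $Y_i=QP_i$ for a single real matrix $Q$.*

*Proof.* (1) Write $|\eta|^2g=M_kF$. Then $\mathbf z_i^\top F(\boldsymbol\varepsilon_i)=0$ for all $i$. Functions of the form $\mathbf z^\top F(\boldsymbol\varepsilon(R))$ span a complex space of dimension $r(2k+1)\le n$. By Lemma 2.2, $F$ vanishes on the cone. Thus $F=|\xi|^2F'$ and $g=M_{k-2}F'$.

(2) Fix $c$, and write $z_{ia}(Y_i\eta)_c=\mathbf z_i^\top F_a(P_i\eta)$ with $F_a\in S_1^r$. The polynomial $z_2\,\mathbf z^\top F_1-z_1\,\mathbf z^\top F_2$, evaluated at the first column of $P$, vanishes at all $(R_i,\mathbf z_i)$. Such functions form a space of dimension at most $6r$, so the polynomial is zero. Hence $\mathbf z^\top F_1=z_1\ell_c$ for a linear form $\ell_c$, and $(Y_i\eta)_c=\ell_c(P_i\eta)$. Take the $\ell_c$ as the rows of $Q$. ∎

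### Proof of Theorem 3.4(a)

Put $\mu=(K+4)/2$. Since $n_*=r\sqrt{6r}/2$ and $\sqrt{6r}+29\le17r$, we have
$$n\ge r\mu+K+1\ge\lceil r/2\rceil(K+2).$$
By Proposition 3.2, $M_k(\theta)$ is injective for $k\le K$.

The group $\operatorname O(3)\times\operatorname{GL}_r(\mathbb R)$ acts on pairs $(\theta,m)$ and preserves $\Phi$. Call a tangent vector *trivial* if it is tangent to the orbit. For generic $\theta$, the trivial vectors form a space of dimension $3+r^2$. Their $\theta$-components are $\dot P_i=QP_i$ and $\dot{\mathbf z}_i=G\mathbf z_i$, with $Q$ skew-symmetric and $G$ arbitrary.

**Step 1. Generically, the derivative of $(\theta,m_4,\dots,m_K)\mapsto(f_4,\dots,f_K)$ has only trivial vectors in its kernel.**

This is a lower bound on a rank, so we may keep $\theta$ generic and choose the moments.

For $16\le k\le K$, put $t_k=\lceil(k+1)(k+2)/(K+2)\rceil\le k+1$. Proposition 3.6(i) gives a subspace $\Sigma_k$ of dimension $s_k=k+1-t_k$. We have
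$$\sum_{k=16}^Ks_k\ \ge\ \frac{K(K+1)}2-120-\frac{(K+1)(K+3)}3\ =\ \frac{(K+1)(K-6)}6-120\ \ge\ r,$$
because $(\sqrt{6r}+28)(\sqrt{6r}+21)\ge6r+720$. Partition $\{1,\dots,r\}$ into sets $\mathcal I_k$ with $|\mathcal I_k|\le s_k$. Let $m_k$ have linearly independent elements of $\Sigma_k$ in the positions $\mathcal I_k$, and zeros elsewhere.

In lower degrees, with $\mathbf e_a$ the standard basis of $\mathbb R^r$, take
$$m_4=|\xi|^4\mathbf e_1,\qquad m_6=|\xi|^6\mathbf e_2,\qquad m_{2c+3}=|\xi|^{2c+2}\xi_c\,\mathbf e_1,\qquad m_{2c+9}=|\xi|^{2c+8}\xi_c\,\mathbf e_2$$
for $c=1,2,3$. Set the remaining moments to zero.

Let $(\dot\theta,\dot m)$ be in the kernel. In each degree, the variation of $f_k$ caused by $\dot\theta$ equals $-M_k\dot m_k$, so it lies in $U_k(\theta)$.

Degrees $4$ and $6$, with Lemma A.1(1), give $(\dot z_{ia})_i\in U_0(\theta)$ for $a=1,2$. This means that $\dot z_{ia}$ is a linear function of $\mathbf z_i$ that does not depend on $i$. After subtracting a trivial vector, we have $\dot z_{i1}=\dot z_{i2}=0$.

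The odd degrees from $5$ to $15$, with Lemma A.1(1), now give $\big(z_{ia}(\dot P_i\eta)_c\big)_i\in U_1(\theta)$ for $a=1,2$ and all $c$. By Lemma A.1(2), $\dot P_i=QP_i$. Differentiating $P_i^\top P_i=I$ gives $P_i^\top(Q+Q^\top)P_i=0$. A quadratic form vanishing on three distinct planes is zero, so $Q$ is skew-symmetric. After subtracting another trivial vector, we have $\dot P_i=0$.

For $k\ge16$, the equations become
$$(\mathbf z_i^\top\dot m_k+\dot{\mathbf z}_i^\top m_k)\circ P_i=0 .$$
Injectivity of $M_k^{\Sigma_k}$ gives $\dot m_k\in\Sigma_k^r$. Since $\Sigma_k$ restricts injectively to each plane, $\dot{\mathbf z}_i^\top m_k=-\mathbf z_i^\top\dot m_k$. The entries of $m_k$ indexed by $\mathcal I_k$ are independent. So for $a\in\mathcal I_k$, the number $\dot z_{ia}$ is a fixed linear function of $\mathbf z_i$. The sets $\mathcal I_k$ cover all coordinates, so a final subtraction gives $\dot\theta=0$. Injectivity of $M_k$ then gives $\dot m=0$.

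**Step 2. If $\Phi(\theta',m')=\Phi(\theta,m)$, then $U_k(\theta')\subseteq U_k(\theta)$ for $k=0,1$.**

For generic $(\theta,m)$, the point $f=\Phi(\theta,m)$ is nonsingular on $X$, and the image of $d\Phi$ at $(\theta,m)$ is the tangent space $T_fX$. The linear space $\prod_{k=2}^KU_k(\theta')$ lies in $X$ and contains $f$. It therefore lies in $T_fX$.

Take $u_2\in U_2(\theta')$ and $u_3\in U_3(\theta')$, and write
$$(u_2,u_3,0,\dots,0)=d\Phi(\dot\theta,\dot m).$$
By Step 1, we can subtract a trivial vector to make $\dot\theta=0$. Hence $u_k\in U_k(\theta)$ for $k=2,3$. For $k=0,1$, it follows that
$$|\eta|^2U_k(\theta')\subseteq U_{k+2}(\theta')\subseteq U_{k+2}(\theta),$$
and Lemma A.1(1) proves the claim. No genericity of $(\theta',m')$ was used.

**Step 3. Uniqueness.**

The vectors $\mathbf z_i'$ span $\mathbb R^r$. Otherwise, after a change of basis, their last coordinates vanish. We could then set the last entry of every $m_k'$ to zero and choose those coordinates arbitrarily, without changing $f$. This contradicts Step 2, since $U_0(\theta)\ne\mathbb R^n$.

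Thus $U_0(\theta')=U_0(\theta)$, and a change of basis makes $\mathbf z_i'=\mathbf z_i$. The vectors $\big(z_{ia}(P_i'\eta)_c\big)_i$ lie in $U_1(\theta')\subseteq U_1(\theta)$. Lemma A.1(2) gives $P_i'=QP_i$. Then $P_i^\top(Q^\top Q-I)P_i=0$ for all $i$, so $Q\in\operatorname O(3)$. Once $\theta'=\theta$, injectivity of $M_k$ gives $m_k'=m_k$.

**Step 4. Stability.**

Near $f$, the variety $X$ is a manifold, and $\Phi$ is a submersion onto it at $(\theta,m)$. So $\Phi$ has a smooth local section through $(\theta,m)$, with values in the open set where Steps 1–3 apply. If $\Phi(\theta',m')$ is close to $f$, Step 3 shows that $(\theta',m')$ is equivalent to the value of this section there. The section is locally Lipschitz. ∎

### Proof of Theorem 3.4(b)

Put $K=\lfloor\sqrt{6r}\rfloor-7$ and $\mu=(K+1)/2$. The inequality $1\le n\le n_*-4r$ forces $K\ge1$. Since $r\mu>n_*-7r/2$ and $K+1\le r/2$, we have
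$$n\le r\mu-(K+1)=(r/2-1)(K+1).$$
In particular, $M_{K+1}(\theta)$ is surjective by Proposition 3.2.

For $0\le k\le K$, put
$$t_k=\max\Big\{0,\Big\lfloor\frac{k(k+2)}{K+1}\Big\rfloor-1\Big\}\le k .$$
Proposition 3.6(ii) gives a subspace $\Sigma_k$ of dimension $s_k=k+1-t_k$. Moreover,
$$\sum_{k=0}^Ks_k\le\sum_{k=0}^K\Big(k+3-\frac{k(k+2)}{K+1}\Big)=\frac{K^2+14K+18}6\le\frac{(K+7)^2}6\le r .$$
Choose disjoint sets $\mathcal I_k\subseteq\{1,\dots,r\}$ of sizes $s_k$. Let $m_k$ have a basis of $\Sigma_k$ in the positions $\mathcal I_k$, and zeros elsewhere.

Hold the rotations fixed, and differentiate $(f_0,\dots,f_K)$ with respect to the $\mathbf z_i$ and $m_k$. The coordinates of $\dot{\mathbf z}_i$ in $\mathcal I_k$ affect only $f_{ik}$, and they produce all of $\Sigma_k\circ P_i$. The variation $\dot m_k$ produces everything modulo these spaces, since $M_k^{\Sigma_k}$ is surjective. So the derivative is surjective at this point, and hence generically.

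Now take generic parameters. By the implicit function theorem, for all rotations $R_i'$ near $R_i$ there are nearby $\mathbf z_i'$ and $m_k'$ with $M_k(\theta')m_k'=f_k$ for $k\le K$. The map $M_{K+1}(\theta')$ is still surjective. Theorem 3.3 supplies $\psi'$. ∎

### Proof of Theorem 4.1

Parametrize the cone $|\xi|^2=0$ by
$$\xi(\lambda)=\big(\lambda_0^2-\lambda_1^2,\ \sqrt{-1}(\lambda_0^2+\lambda_1^2),\ 2\lambda_0\lambda_1\big).$$
This identifies complex forms of degree $k$ modulo $|\xi|^2$, or equivalently harmonic forms, with binary forms of degree $2k$. Let $\mathcal F_{d,k}$ be the space of polynomials of bidegree $(d,2k)$ in $(\mathbf z,\lambda)$. It embeds in the polynomial functions on $\operatorname{SO}(3)\times\mathbb R^r$.

The vector $\mathbf g_k$ lists the values of $g_k=\mathbf z^\top m_k(\xi(\lambda))\in\mathcal F_{1,k}$ at the sample points. Real moments give a Zariski dense subset of $\mathcal F_{1,k}$, so we may test rank conditions with arbitrary complex $g_k$.

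**The products in step 1 span $\mathcal F_{3,w}$.** It suffices to give one example. Write $\lambda=(1,\tau)$. We assign labels $(a,\delta,\beta)$ to degrees, with $1\le a\le r$ and $\delta\in\{0,1\}$.

- For $k=3u$ or $k=3u+1$ with $u\ge1$, set $\beta=0$. Let $(a,\delta)$ depend on $u$ modulo $2r$ and take all values.
- For $k=3u+2$ with $u\ge2r$, let $(a,\delta,\beta)$ depend on $u$ modulo $24r^2+1$ and take all values with $0\le\beta<12r$.

Put $g_k=z_a\tau^\beta$ if $\delta=0$, and $g_k=z_a\tau^{2k-\beta}$ if $\delta=1$.

We produce an arbitrary monomial $z_az_bz_c\tau^e$ with $0\le e\le2w$. Exchanging $\lambda_0$ and $\lambda_1$ gives an example of the same kind, so assume $e\le w$. If $e\ge12r$, there are $2r$ consecutive positive integers $u$ with $0\le e-6u<12r$. Choose one, $u_1$, with $g_{3u_1}=z_a\tau^{6u_1}$, and put $\beta=e-6u_1$. If $e<12r$, choose $1\le u_1\le2r$ with $g_{3u_1}=z_a$, and put $\beta=e$. In both cases $u_1\le50r^3$.

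The two moduli are coprime. By the Chinese remainder theorem, there is $u_3$ with $2r\le u_3<48r^3+4r$ such that, for $u_2=100r^3-u_1-u_3\ge1$,
$$g_{3u_2+1}=z_b,\qquad g_{3u_3+2}=z_c\tau^\beta .$$
The three degrees sum to $w$, and the product is the required monomial. Hence, generically, $W$ consists of the value vectors of $\mathcal F_{3,w}$.

**Steps 2 and 3.** Let $p,q\in\mathcal F_{d,k}$ be coprime and nonzero at the sample points. Suppose $\mathbf{up}$ and $\mathbf{uq}$ are the value vectors of $F,G\in\mathcal F_{3,w}$. Then $Fq-Gp$ vanishes at all sample points. It lies in $q\mathcal F_{3,w}+p\mathcal F_{3,w}$, a space of dimension at most $n$. Lemma 2.2 gives $Fq=Gp$, so $p$ divides $F$. Therefore $W:(\mathbf p,\mathbf q)$ consists of the value vectors of $\mathcal F_{3-d,w-k}$.

A generic $g_k$ is linear in $\mathbf z$ with coprime coefficients, so it is irreducible. The pairs in steps 2 and 3 are thus coprime. These steps compute the value vectors of $\mathcal F_{1,0}$ and $\mathcal F_{0,1}$. That is, $\mathbf z_i'=G\mathbf z_i$ and $\mathbf v_i=Q\boldsymbol\varepsilon_i$, with $G\in\operatorname{GL}_r(\mathbb R)$ and $Q\in\operatorname{GL}_3(\mathbb C)$.

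**Steps 4–7.** A Hermitian form vanishing on the cone is zero, as one sees by comparing coefficients in $\lambda$ and $\bar\lambda$. Lemma 2.2 therefore gives $Q^*HQ=I$, and $Q$ is unitary after step 4.

Likewise, $Q^\top BQ$ is a scalar matrix. The real space in step 5 is then a unit complex multiple of $Q\mathbb R^3$. After that step, $\mathbf v_i=\omega O\boldsymbol\varepsilon_i$ with $|\omega|=1$ and $O\in\operatorname O(3)$.

The solution $h_k$ in step 6 is unique by Lemma 2.2. It equals $\omega^{-k}$ times the harmonic part of $G^{-\top}m_k\circ O^\top$, which is real and generically nonzero. So the phase of $c_2/c_3$ is $\pm\omega$, and the output is $P_i'=\pm OP_i$ with a common sign.

There are $O(w^2)$ products in step 1, and $w\le n$. All other steps are linear algebra of polynomial size. ∎

## Appendix B. Restrictions of forms to planes

This appendix proves Proposition 3.6. We begin with a version of the stationarity lemma of [16] in which inequalities on subspaces replace the group action.

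**Lemma B.1.** *Let $\pi_x$ be linear maps of rank $t\ge1$ on a finite-dimensional space $E$, whose kernels vary algebraically with $x$ in an irreducible variety. For $E'\subseteq E$, put $\rho(E')=\max_x\dim\pi_x(E')$. Let $\nu>0$, and let $\pi=(\pi_{x_1},\dots,\pi_{x_n})$ for generic $x_1,\dots,x_n$.*

*(i) If $\dim E'\le\nu\rho(E')$ for every subspace $E'$, and $n\ge\nu+t$, then $\pi$ is injective.*

*(ii) If $\dim E/E'\ge\nu(t-\rho(E'))$ for every subspace $E'$, and $n\le\nu-t$, then $\pi$ has rank $nt$.*

*Proof.* Let $T_x\subseteq E^*$ be the annihilator of $\ker\pi_x$. For generic $x_1,x_2,\dots$, put $W_j=T_{x_1}+\dots+T_{x_j}$ and $d_j=\dim W_j-\dim W_{j-1}$. Then $t=d_1\ge d_2\ge\cdots\ge0$.

Suppose $d_j=d_{j+1}=d$. For generic $x$, we have $T_x\cap W_j=T_x\cap W_{j-1}$. This space is symmetric in $x_1,\dots,x_j$ and does not depend on $x_j$. It therefore depends only on $x$. Let $A$ be the span of these spaces as $x$ varies generically. Then $A\subseteq W_{j-1}$ and $T_x\cap W_j=T_x\cap A$.

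Modulo $A$, a generic $T_x$ thus has dimension $d$, and $T_{x_{j+1}}$ meets $W_j$ trivially. By symmetry, $T_{x_1},\dots,T_{x_{j+1}}$ are independent modulo $A$. In particular, $\dim A=\dim W_{j-1}-(j-1)d$. The annihilator $E'$ of $A$ therefore satisfies
$$\rho(E')=d,\qquad\dim E'\ge(j+1)d,\qquad\dim E/E'\le(j-1)(t-d).$$

In case (i), this forces $d=0$ or $j+1\le\nu$. From index $\lfloor\nu\rfloor$ onward, the sequence drops at every step until it reaches zero. So $d_{n+1}=0$. This means that $\rho(\ker\pi)=0$, and the hypothesis gives $\ker\pi=0$.

In case (ii), it forces $d=t$ or $j\ge\nu+1$. If $d_n<t$, the sequence would drop at each of the next $t$ steps and become negative. Hence $d_1=\dots=d_n=t$. ∎

### Proof of Proposition 3.6

If $t=0$, take $\Sigma$ to be all forms of degree $k$ in $\xi_1,\xi_2$. Assume now that $t\ge1$, and put $s=k+1-t$. For $V\subseteq S_k$, let $h(V)$ be the dimension of its restriction to a generic plane.

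**Reduction to one volume.** It suffices to find $\Sigma$ with $\dim\Sigma=h(\Sigma)=s$ such that every $V\supseteq\Sigma$ satisfies
$$\dim V-s\le\mu\,(h(V)-s)\qquad\text{in case (i)}, \tag{B.1}$$
$$N_k-\dim V\ge\mu\,(k+1-h(V))\qquad\text{in case (ii)}. \tag{B.2}$$
To see this, let $E=(S_k/\Sigma)^r$, and consider the maps $F\mapsto\mathbf z^\top F\circ P$ modulo $\Sigma\circ P$. They have rank $t$ whenever $\mathbf z\ne0$ and $\Sigma$ restricts injectively to $P\mathbb R^2$.

Given $E'\subseteq E$, let $V_a/\Sigma$ consist of the $a$th entries of those members of $E'$ whose first $a-1$ entries vanish. Then $\dim E'=\sum_a(\dim V_a-s)$. Taking $\mathbf z=\mathbf e_a$ shows that $\rho(E')\ge h(V_a)-s$ for each $a$. Summing (B.1) or (B.2) over $a$ gives the corresponding hypothesis of Lemma B.1 with $\nu=r\mu$.

**A monomial construction.** Put $H=k+2$, $\Delta=H/(t+1)\ge1$ and $b_j=\lfloor j\Delta\rfloor$ for $0\le j\le t+1$. Give the monomial $\xi_1^{a-1}\xi_2^{k+1-a}$ the index $a\in\{1,\dots,k+1\}$. Let $\Sigma$ be spanned by the $s$ monomials whose indices are not among $b_1,\dots,b_t$. Restriction to $\xi_3=0$ shows that $h(\Sigma)=s$.

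Both (B.1) and (B.2) are upper bounds on $\dim V-\mu h(V)$, so it suffices to check one maximizer $V\supseteq\Sigma$. Since
$$h(V+V')+h(V\cap V')\le h(V)+h(V'),$$
a sum of maximizers is a maximizer. Let $V$ be the largest one. It is invariant under diagonal changes of variables and under the shears $\xi_3\mapsto\xi_3+\alpha\xi_1+\beta\xi_2$, because these preserve $\Sigma$ and $h$.

Consequently, $V$ is spanned by monomials. If it contains $\xi_1^a\xi_2^b\xi_3^c$, it contains the monomials with indices $a+1,\dots,a+c+1$. The shears carry a generic plane to $\xi_3=0$, so $h(V)$ is the number of indexed monomials in $V$.

There are thus $y=k+1-h(V)$ missing indices, all among $b_1,\dots,b_t$. They cut $[0,H]$ into $y+1$ gaps. A gap spanning $u$ steps of the sequence $(b_j)$ has length $\gamma<u\Delta+1$. Summing over gaps, $\sum u=t+1$ and $\sum\gamma=H$. Distinct monomials of $V$ give distinct intervals of integers, each in the interior of one gap. Hence
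$$\dim V\le\sum\binom\gamma2 . \tag{B.3}$$

**Case (ii).** We may assume $y\ge1$. By (B.3),
$$N_k-\dim V\ge D:=\tfrac12\sum\gamma(H-\gamma).$$
Let the longest gap have length $H-p$. It spans at most $t+1-y$ steps, so $p\ge1$ and $p+1>y\Delta$. We claim that $D\ge k(p+1)/2$.

If $p\ge H/2$, this follows from $D\ge Hp/2$. If $p\le H/2$, use $D\ge p(H-p)$. The function $p(H-p)-k(p+1)/2$ is concave and equals $1$ at both $p=1$ and $p=H/2$, so the claim holds here too.

The hypothesis says that $\mu\le k\Delta/2$. Thus $D\ge ky\Delta/2\ge\mu y$, which is (B.2).

**Case (i) with $t\ge k/2$.** Here $\Delta\le2$. We have $h(V)=\sum(\gamma-1)$ and $h(V)-s=\sum(u-1)$. By (B.3), inequality (B.1) follows if every gap satisfies
$$\binom{\gamma-1}2\le(\mu-1)(u-1).$$
For $u=1$, we have $\gamma\le2$ and both sides vanish. For $2\le u\le t+1$, the left side is at most $u\Delta(u\Delta-1)/2$. This bound is convex in $u$, so it suffices to check the endpoints. At $u=2$ it is at most $6\le\mu-1$. At $u=t+1$ it equals $N_k\le(\mu-1)t$.

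**Case (i) with $t<k/2$.** Here we choose a different $\Sigma$. Take $p=\lceil N_{k-1}/t\rceil+1$ distinct planes $L_1,\dots,L_p$. On $L_j$, choose a set $Z_j$ of at most $t$ generic points, so that $|Z_1|=t$ and $Z=\bigcup_jZ_j$ has $N_{k-1}+t$ points.

Any $N_{k-1}$ points of $Z$ impose independent conditions on $S_{k-1}$. We check this with Rado's theorem [19]: a finite family of subsets of a finite-dimensional vector space has linearly independent representatives if every $q$ of the subsets together span a space of dimension at least $q$. For each point, take the set of all evaluation functionals on its plane. A subfamily involving $u$ planes has at most $\min\{ut,N_{k-1}\}$ members. Its span has dimension $u(2k+1-u)/2\ge ut$ if $u\le k$, and dimension $N_{k-1}$ if $u\ge k$. Rado's condition holds, so generic points are independent.

Let $\Sigma$ be the space of forms of degree $k$ vanishing on $Z$. Then $\dim\Sigma\ge N_k-|Z|=s$. If a member of $\Sigma$ vanishes on $L_j$, divide it by the equation of $L_j$. The quotient vanishes on $Z\setminus Z_j$, which has at least $N_{k-1}$ points, so it is zero. Thus $\Sigma$ restricts injectively to each $L_j$. Its restriction to $L_1$ vanishes at $t$ points, so $\dim\Sigma=h(\Sigma)=s$.

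A form whose restriction to each $L_j$ lies in $\Sigma|_{L_j}$ vanishes on $Z$, and so belongs to $\Sigma$. Hence, for every $V\supseteq\Sigma$, the quotient $V/\Sigma$ embeds in $\bigoplus_jV|_{L_j}/\Sigma|_{L_j}$. This gives $\dim V-s\le p\,(h(V)-s)$. Finally, $2t\le k+1$ implies
$$p\le N_{k-1}/t+2\le N_k/t\le\mu,$$
which proves (B.1). ∎
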